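\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\E{{\mathbb E}}
\def\C{{\mathbf C}}
\def\cL{{\mathcal L}}
\def\cG{{\mathcal G}}
\def\one{{\mathbf 1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[The PIA without ellipticity]{The policy improvement algorithm without ellipticity: controlled speeds of reversible Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convergence theorem of Jacka and Mijatovi\'c for the Policy Improvement Algorithm (PIA) assumes that the Bellman residuals tend to zero uniformly along a subsequence. On compact state spaces we replace this by a condition on the generators: the controller sets the speeds, between two positive bounds, of finitely many independent reversible Markov processes. These may be degenerate, discontinuous or infinite-dimensional. Whenever the PIA is well-defined, its payoffs converge almost everywhere, for the reference invariant measure, to the supremum of all classical subsolutions. For L\'evy processes on a torus the limit is the value function, and for $C^2$ rewards the $L^1$ error decays algebraically, whatever the symmetric L\'evy processes under control. The proofs rest on a new two-sided estimate for stationary densities, with constants depending only on the number of processes and the bounds on their speeds.
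\end{abstract}

\maketitle

\section{Introduction}
Howard's \textbf{Policy Improvement Algorithm (PIA)}~\cite{Howard} computes the payoff $V_n$ of a policy $\pi_n$ and then takes for $\pi_{n+1}(x)$ an action attaining the \emph{residual}
\[
r_n(x):=\max_{a\in A}\,[\cL^aV_n(x)+f(x,a)].
\]
Jacka and Mijatovi\'c~\cite{JM} formulated it for general Markov processes in continuous time. Their main result~\cite[Theorem~2]{JM} states that $V_n$ increases to the value function $V$. Its decisive hypothesis, (As4), is that $r_n\to0$ uniformly along a subsequence. This is a property of the iterates and not of the model, and it is hard to verify when the control acts on the leading part of the generator.

Much more is now known for non-degenerate diffusions. Kerimkulov, \v{S}i\v{s}ka and Szpruch~\cite{KSS} proved exponential convergence for drift control. Tran, Wang and Zhang~\cite{TWZ} allowed a small control of the covariance in the entropy-regularised problem. Miao~\cite{Miao} removed the smallness in dimension one and for special covariance structures. Deng, Wang, Yu and Zhang~\cite{DWYZ} treated general uniformly elliptic regularised problems. Wang and Zhou~\cite{WZ} obtained convergence and algebraic rates for uniformly elliptic problems on $\R^d$, with or without regularisation (in the latter case assuming that the PIA is well-defined). The last three papers rely on estimates of Krylov--Safonov type~\cite{KS}, which use non-degeneracy and Euclidean scaling.

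This paper has two aims. The first is to remove (As4) in a setting that needs neither of these. We consider generators on a compact space which, up to terms of lower order, have the form
\[
L_0+c_1(x,a)L_1+\dots+c_k(x,a)L_k,\qquad 0<\theta\le c_j\le1,
\]
where the $L_j$ come from independent stationary Markov processes, reversible for $j\ge1$ (see (C1) and (C2) below). If the PIA is well-defined, then $V_n$ converges almost everywhere to the supremum of the classical subsolutions (Theorem~\ref{thm:1}). This limit is $V$ if the test functions form a core and controls that switch at exponential times are nearly optimal (Theorem~\ref{thm:2}). If $V$ is a strong solution of the Bellman equation, the rate is algebraic and the whole sequence of policies approaches the optimal actions in measure (Theorem~\ref{thm:3}).

The second aim is to verify these hypotheses for L\'evy processes on a torus (Proposition~\ref{prop:levy}). The controlled components may be any symmetric L\'evy processes, with singular covariance and with L\'evy measures that need not have a density or any scaling property. On a finite horizon, with smooth data and smooth maximisers, we also prove that the PIA is well-defined, so that nothing is assumed about the iterates. We know of no earlier convergence theorem for the PIA covering these models.

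The main new ingredient is Lemma~\ref{lem:key}. It bounds a power greater than one, and a negative power, of the stationary density under any choice of speeds, in terms of $k$ and $\theta$ only. For uniformly elliptic diffusions, bounds of this kind are due to Fabes and Stroock~\cite{FS}. Our proof uses no balls or covering arguments. The passage from such bounds to convergence follows~\cite{Miao,DWYZ,WZ}: small increments make the residual small in measure, and one switches to the current policy where it is large.

Our results do not contain those of~\cite{JM} or~\cite{WZ}, because our state space is compact and we obtain convergence almost everywhere and in $L^1$, not at every point. Some structure is needed in place of (As4): Theorem~\ref{thm:1} is false if either reversibility or the bound $\theta>0$ is dropped.

Section~\ref{sec:setting} gives the setting and these counterexamples. The theorems are stated in Section~\ref{sec:PIA}, applied to L\'evy processes in Section~\ref{sec:levy} and proved in Section~\ref{sec:proofs}.

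\section{The problem: setting and examples}\label{sec:setting}
\subsection{Setting}
Let $S$ and $A$ be compact metric spaces and let $f:S\times A\to\R_+$ be continuous. Write $f^a:=f(\cdot,a)$ and $f^\pi:=f(\cdot,\pi(\cdot))$. We treat two cases.
\begin{description}
\item[(IH)] Infinite horizon: $D:=S$.
\item[(FH)] Finite horizon: $S=[0,T]\times S'$ and $D:=[0,T)\times S'$. The first coordinate is time, and a continuous reward $g\ge0$ is paid on reaching $S\setminus D$.
\end{description}
Let $\C\subset C(S)$ be a linear space such that $\chi(\phi)\in\C$ for all $\phi\in\C$ and $\chi\in C^\infty(\R)$. In case (FH) let it contain the time coordinate. The generators are $\cL^a=\cG^a-\alpha(\cdot,a)$, where the killing rate $\alpha$ is continuous and $\alpha\ge\lambda>0$. In case (FH) positivity is no restriction, since multiplying $f$, $g$ and the payoffs by $e^{\lambda t}$ adds $\lambda$ to the rate.

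For $\phi\in\C$ we assume that $\cG^a\phi(x)$ is continuous on $S\times A$. Each $\cG^a$ is a \emph{Markov operator}: it is linear, it annihilates constants, and $\cG^a\phi(x)\ge0$ if $\phi$ attains its minimum at $x\in D$. Comparing $\chi$ with its tangent lines gives
\begin{equation}\label{eq:jensen}
\cG^a\chi(\phi)\ge\chi'(\phi)\,\cG^a\phi\quad\text{on $D$, for smooth convex $\chi$.}
\end{equation}

We use the weak formulation. A control from $x$ is a progressively measurable $A$-valued process $\Pi$ together with a right-continuous adapted process $X$, with $X_0=x$, such that
$\phi(X_{t\wedge\tau})-\int_0^{t\wedge\tau}\cL^{\Pi_s}\phi(X_s)ds$
is a martingale for every $\phi\in\C$. Here $\tau$ is the time of killing or of exit from $D$, and all functions vanish at the cemetery. The payoff is $\E[\int_0^\tau f(X_s,\Pi_s)ds+g(X_\tau)]$, and $V(x)$ is the supremum of the payoffs. Clearly $V$ is bounded. A \emph{Markov policy} is a Borel map $\pi:S\to A$ for which a control with $\Pi=\pi(X)$ exists from every $x$. We do not need the uniqueness in law required in~\cite{JM}; omitting it can only increase $V$.

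Let $\C_0:=\C$ in case (IH). In case (FH), let $\C_0$ consist of the functions in $\C$ that vanish near $t=0$ and near $t=T$. The following two assumptions are in force throughout.

\begin{description}
\item[(C1)] For $0\le j\le k$ there is a Markov transition semigroup $P^j$ on a probability space $(E_j,m_j)$, which preserves $m_j$ and is strongly continuous on $L^2(m_j)$. For $j\ge1$ it is reversible. Let $P^j$ act on the $j$th coordinate of $(\hat E,\hat m):=\prod_j(E_j,m_j)$. There are a measurable map $\Xi:\hat E\to S$ and Markov operators $L_j:\C\to C(S)$ such that
\[
\lim_{s\downarrow0}s^{-1}(P^j_s-I)(\phi\circ\Xi)=(L_j\phi)\circ\Xi\quad\text{in $L^2(\hat m)$, for all $\phi\in\C_0$.}
\]
Let $m$ be the image of $\hat m$ under $\Xi$. In case (FH), the time marginal of $m$ is uniform, and $L_j(\chi\phi)=\chi L_j\phi+1_{(j=0)}\chi'\phi$ for $\phi\in\C$ and smooth functions $\chi$ of time.
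\item[(C2)] Put $\Gamma\phi:=\sum_{j=0}^k(L_j(\phi^2)-2\phi L_j\phi)$. There are $\theta\in(0,1]$, $\kappa\ge0$ and a Borel map $c:S\times A\to[\theta,1]^k$ such that
\[
\Big|\cG^a\phi-L_0\phi-\sum_{j=1}^kc_j(\cdot,a)L_j\phi\Big|\le\kappa\sqrt{\Gamma\phi}\quad\text{on $D$, for all $\phi\in\C$, $a\in A$.}
\]
\end{description}
Each summand of $\Gamma\phi$ is non-negative on $D$. From now on ``a.e.'' and $\|\cdot\|_1$ refer to $m$.

\subsection{Examples}
\subsubsection{Independent systems}
If $\Xi$ is the identity, the controller sets the speeds of $k$ reversible systems, in the light of their joint state and of an uncontrolled factor. The systems may be, for instance, degenerate reversible diffusions or stochastic Ising models on an infinite lattice.

\subsubsection{L\'evy-type processes}\label{sss:levy}
Let $G_0,\dots,G_k$ generate L\'evy processes on the torus $\T^d$, symmetric for $j\ge1$. Then (C1) holds with $\C=C^2(\T^d)$, $L_j=G_j$, Lebesgue measure on $E_j=\T^d$ and $\Xi(y_0,\dots,y_k)=\sum_jy_j$. In case (FH), take $\C=C^{1,2}$ and $L_0=\partial_t+G_0$, and add to $E_0$ a circle of length $T$ traversed at unit speed. Assumption (C2) permits any bounded drift in the range of the sum of the Gaussian covariance matrices.

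Uniformly elliptic diffusions on $\T^d$ are a special case. Indeed, by~\cite{MW}, the matrices in a compact set of positive definite matrices are combinations of finitely many fixed rank-one matrices, with coefficients between two positive bounds.

\subsubsection{Reversibility and positive speeds are essential}
Consider case (FH) with $T=1$, $S'=\R/\mathbb Z$, $A=[0,1]$, no killing, and
\[
\cG^a=\partial_t+a\,\partial_y^l,\qquad l\in\{1,2\}.
\]
For $l=1$ take $L_0=\partial_t-\partial_y$, $L_1=2\partial_y$ and $c_1=(1+a)/2$. Then (C1) and (C2) hold except for reversibility. For $l=2$ take $L_0=\partial_t$, $L_1=\partial_y^2$ and $c_1=a$. Then they hold except that $\theta=0$.

Let $s$ be smooth and non-decreasing, with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. Put $H(p):=\int_0^ps^2$ and $f(a):=1-\sup_p(ap-H(p))$. Then $f:A\to[0,1]$ is continuous, $f(0)=1$, and the unique maximiser of $ap+f(a)$ is $s(p)^2$. Let $g\ge0$ be smooth and non-zero, and let it vanish on an open arc $U$.

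Start from $\pi_0=0$, so that $V_0=1-t+g$. Suppose that $V_n$ is smooth and equals $1-t$ for $y\in U$. Then $\pi_{n+1}=s(\partial^l_yV_n)^2$ gives a smooth running reward and a differential equation, ordinary or stochastic, with smooth coefficients. So $V_{n+1}$ is smooth. Since $\pi_{n+1}=0$ for $y\in U$, a process started there does not move, and $V_{n+1}=1-t$ for $y\in U$.

Thus the PIA is well-defined and $V_n\le1$ on $[0,1]\times U$ for all $n$. However, after $g$ is multiplied by a large constant, the smooth payoff of the constant action $1$ exceeds $2$ on an open part of this set.

\section{The policy improvement algorithm}\label{sec:PIA}
\subsection{The limit of the algorithm}
As in~\cite{JM}, we assume that the PIA can be carried out.
\begin{description}
\item[(C3)] $(\pi_n)_{n\ge0}$ are Markov policies whose payoffs $V_n$ lie in $\C$ and satisfy
\[
\cL^{\pi_n}V_n+f^{\pi_n}=0,\qquad \cL^{\pi_{n+1}}V_n+f^{\pi_{n+1}}=r_n\qquad\text{on $D$.}
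\]
\end{description}
This follows from (As1) and (As2) of~\cite{JM}, by~\cite[Lemma~5]{JM}. We do not require the policies to be continuous. Note that
\begin{equation}\label{eq:incr}
\cL^{\pi_{n+1}}(V_{n+1}-V_n)=-r_n\le0\quad\text{on $D$.}
\end{equation}
Hence $V_{n+1}-V_n$ cannot have a negative minimum, and $V_n\uparrow W$ for some $W\le V$.

Call $u\in\C$ a \emph{subsolution} if $\max_a[\cL^au+f^a]\ge0$ on $D$ and $u\le g$ on $S\setminus D$. Any payoff in $\C$ that satisfies its evaluation equation is a subsolution. The first theorem, proved in Section~\ref{ss:1}, shows that the PIA does at least as well as all of them.

\begin{thm}\label{thm:1}
Assume (C1)--(C3). There is $\beta=\beta(k,\theta,\kappa,\lambda)>0$ such that, for every subsolution $u$ and all $n\ge1$,
\[
\|(u-V_n)^+\|_1\le C\min\big\{\|V_{n+1}-V_n\|_1,\;n^{-1}\big\}^{\beta},
\]
where $C$ depends on $u$ but not on $n$ or on the policies. Consequently $W$ equals a.e.\ the supremum of all subsolutions, whatever the initial policy and the choice of maximisers.
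\end{thm}

\subsection{Convergence of payoffs}
Let $X^a$ be the Markov process obtained from the constant action $a$. For $\nu>0$ and $h\in C(S)$ put
\[
R^a_\nu h(x):=\E_x\Big[\int_0^\tau e^{-\nu s}h(X^a_s)ds+e^{-\nu\tau}g(X^a_\tau)\Big].
\]
\begin{description}
\item[(C4)] For all $a$, $\nu$ and $h$ there are $u_l\in\C$ with $u_l\to R^a_\nu h$ uniformly on $S$ and $(\nu-\cL^a)u_l\to h$ uniformly on $D$.
\end{description}
In case (IH) this holds if each $X^a$ is Feller and $\C$ is a core for its generator.

Let $\mathcal U$ be the smallest subset of $C(S)$ that contains $0$ and is closed under finite maxima and under the maps $u\mapsto R^a_\nu(\nu u+f^a)$. Put $V^{\rm sw}:=\sup\mathcal U$. This is the supremum of the rewards that can be collected with finitely many decisions, each action being held for an independent exponential time. The next result is proved in Section~\ref{ss:2}.

\begin{thm}\label{thm:2}
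Under (C1)--(C4) we have $W\ge V^{\rm sw}$ a.e. In particular, if $V^{\rm sw}=V$, then $V_n\uparrow V$ a.e.\ and in $L^1(m)$.
\end{thm}

\subsection{Rate of convergence and convergence of policies}
The last assumption says that $V$ solves the Bellman equation in a strong sense. If $V$ is a solution in $\C$, it holds with $u_l=V$.
\begin{description}
\item[(C5)] There are $u_l\in\C$, converging uniformly to $V$, such that $\cL^au_l$ is bounded uniformly in $(a,l)$ and $\cL^au_l+f^a\le0$ on $D$. For a.e.\ $x$ we have $\cL^au_l(x)+f(x,a)\to-\Lambda(x,a)$ uniformly in $a$, and the set $A^*(x):=\{a:\Lambda(x,a)=0\}$ is non-empty.
\end{description}

\begin{thm}\label{thm:3}
Assume (C1)--(C3) and (C5). There are $\beta=\beta(k,\theta,\kappa,\lambda)>0$ and a constant $C$, independent of the policies, such that
\[
\|V-V_n\|_1+\int\Lambda(x,\pi_n(x))\,m(dx)\le Cn^{-\beta}\qquad\text{for all $n\ge1$.}
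\]
Moreover, $\operatorname{dist}(\pi_n(\cdot),A^*(\cdot))\to0$ in $m$-measure.
\end{thm}

The proof is in Section~\ref{ss:3}. It does not use the precompactness of the policies or the closure property assumed in (As6) and (As7) of~\cite{JM}.

\section{The PIA for controlled L\'evy processes}\label{sec:levy}
In the setting of Section~\ref{sss:levy}, let $\alpha\equiv\lambda$ and
\begin{equation}\label{eq:levy}
\cG^a=L_0+\sum_{j=1}^kc_j(a)G_j+\mu(a)\cdot\nabla .
\end{equation}
Here $c:A\to[\theta,1]^k$ and $\mu$ are continuous, and $\mu(a)$ lies in the range of the sum of the Gaussian covariance matrices of $G_0,\dots,G_k$. In case (FH) let $g\in C^2(\T^d)$. Call a continuous map $\pi:S\to A$ \emph{smooth} if $c(\pi)$, $\mu(\pi)$ and $f^\pi$ are $C^\infty$.

\begin{proposition}\label{prop:levy}
For the generators~\eqref{eq:levy} the following statements hold.
\begin{enumerate}[label=(\roman*)]
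\item Under (C3), $V_n\uparrow V$ Lebesgue-a.e.
\item If in addition the functions $f^a$ are bounded in $C^2(S)$, then (C5) holds, and so do the conclusions of Theorem~\ref{thm:3}.
\item In case (FH), suppose that $g$ and $\pi_0$ are smooth and that $\max_a[\cL^au+f^a]$ has a smooth maximiser for every $u\in C^\infty(S)$. Then the PIA run with these maximisers satisfies (C3).
\end{enumerate}
\end{proposition}

\begin{remark}
Take $\theta<1$, $A=[\theta,1]^k$, $c(a)=a$, $\mu=0$ and
\[
f(x,a)=f_1(x)-\sum_j\big[(a_j-\theta)\log(a_j-\theta)+(1-a_j)\log(1-a_j)\big],
\]
with $f_1,g\ge0$ smooth. The maximiser is a logistic function of $(G_ju)_j$, so all three parts apply. Hence on a finite horizon $\|V-V_n\|_1\le Cn^{-\beta}$ for every smooth $\pi_0$, and $\beta$ depends neither on $d$ nor on the L\'evy triplets.
\end{remark}

\begin{proof}
Assumptions (C1) and (C2) were checked in Section~\ref{sss:levy}. For smooth $h$ and $g$ the function $R^a_\nu h$ is smooth, by translation invariance, and this gives (C4). Below, restrictions on $t$ apply only in case (FH).

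(i) We use mollification of supersolutions, as in~\cite{Krylov}. Let $h_\delta$ be the average of the translates $h(\cdot+y)$ under a smooth probability density supported in $|y|\le\delta$, with positive time shifts. Let $P^a$ be the semigroup of the killed process $X^a$. Apply~\eqref{eq:closed} below to $V_n$, discard non-negative terms and let $n\to\infty$. This gives
\[
\int_0^\delta e^{-\nu s}P^a_s(\nu W+f^a)\,ds\le W\qquad\text{a.e.\ on $\{t<T-\delta\}$.}
\]
By translation invariance the same inequality holds for $W_\delta$ and $f^a_\delta$ at every point of $\{t<T-2\delta\}$. Subtract $W_\delta$, multiply by $\nu$ and let $\nu\to\infty$, to obtain
\begin{equation}\label{eq:super}
\cL^aW_\delta+f^a_\delta\le0\qquad\text{on $\{t<T-2\delta\}$, for all $a\in A$.}
\end{equation}
In case (IH), the martingale property now gives $V\le W_\delta+o(1)$ uniformly as $\delta\to0$. In case (FH), stop when the time coordinate reaches $T-3\delta$. The remaining payoff is at most $g+C\delta$, because $g\in C^2$, while $W_\delta\ge(V_0)_\delta\ge g-o(1)$ at that time. So $V\le W_\delta+o(1)$ on $\{t<T-3\delta\}$. Since $W_\delta\to W$ a.e.\ along a sequence, $V\le W$ a.e.

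(ii) A spatial translate of a controlled trajectory is again a controlled trajectory. Hence, in the space variable, $V$ is a supremum of functions bounded in $C^2$, so it is Lipschitz and semiconvex. It is also Lipschitz in time: shift a control in time, and cut it short or prolong it by a constant action. By the L\'evy--Khintchine formula, $G_jV_\delta\ge-C$ for $0\le j\le k$, uniformly in $\delta$. As $V_\delta=W_\delta$, inequality~\eqref{eq:super} and $c_j\ge\theta$ give $G_jV_\delta\le C$ as well. Thus the distributions $G_jV$ are bounded functions.

Put $u_\delta:=V_\delta+C'\delta$ in case (IH), and $u_\delta(t,y):=V_\delta((1-3\delta/T)t,y)+C'\delta$ in case (FH). For large $C'$, \eqref{eq:super} gives $\cL^au_\delta+f^a\le0$. The functions $G_ju_\delta$, $\nabla u_\delta$ and $\partial_tu_\delta$ are uniformly bounded and converge in $L^1$, hence a.e.\ along a sequence. This defines $\Lambda\ge0$.

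It remains to show that $\min_a\Lambda=0$ a.e. Apply Lemma~\ref{lem:lower} with the policy $\pi_n$ and
\[
w=u_\delta+\|u_\delta-V\|_\infty-V_n,\qquad r=-\max_a[\cL^au_\delta+f^a].
\]
By (i), $\|w\|_1\to0$ as $n\to\infty$ and then $\delta\to0$, and the claim follows.

(iii) By induction it suffices to show that a smooth $\pi$ is a Markov policy with a smooth payoff solving the evaluation equation. The martingale problem has a solution by~\cite[Theorem~4.5.4]{EK}, since the coefficients are continuous, the space is compact and the maximum principle holds. So we only need a smooth solution of $\cL^\pi u=-f^\pi$ with $u(T,\cdot)=g$. We use a commutator estimate of the kind found in~\cite{Jacob}.

Fix $j\ge1$ and $s\ge1$, write $c=c_j(\pi(t,\cdot))$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $M$ be the Fourier multiplier $\langle\xi\rangle^s$. Let $-\psi\le0$ be the symbol of $G_j$ and let $p$ be the multiplier $(1+\psi)^{1/2}$. Since $\sqrt\psi$ is subadditive, $|p(\xi)-p(\eta)|\le C\langle\xi-\eta\rangle$. Hence
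\[
|\langle\xi\rangle^sp(\eta)-p(\xi)\langle\eta\rangle^s|\le C\langle\xi-\eta\rangle^s\langle\eta\rangle^s .
\]
The Fourier coefficients of $c$ decay rapidly, so Young's inequality gives, in $L^2(\T^d)$,
\[
|(M(cp^2u),Mu)-(c\,pMu,pMu)|\le C\|pMu\|\,\|Mu\|.
\]
As $c\ge\theta$ and $G_j=1-p^2$, it follows that $(M(cG_ju),Mu)\le C\|Mu\|^2$. The same bound is standard for a smooth drift, and $G_0$ is a dissipative multiplier. By Gronwall's lemma the Fourier--Galerkin approximations are bounded in every $H^s$, uniformly in time. A subsequence converges to a solution, which is smooth in time by the equation.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{An estimate for stationary densities}
The notation of this subsection is local to it.

\begin{lem}\label{lem:key}
For $k\ge1$ and $\theta\in(0,1]$ there is $\sigma=\sigma(k,\theta)\in(0,1)$ with the following property. Let $m$ be a strictly positive probability measure on a finite set $E$. Let $Q_0,\dots,Q_k$ be commuting rate matrices preserving $m$, with $Q_0$ irreducible and $Q_1,\dots,Q_k$ reversible. For any $c:E\to[\theta,1]^k$, the stationary law $\rho\,m$ of $Q^c:=Q_0+\sum_{j\ge1}c_jQ_j$ satisfies
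\begin{equation}\label{eq:key}
\int\rho^{1+\sigma}dm\le\frac1\sigma,\qquad\int\rho^{-\sigma}dm\le\frac1\sigma .
\end{equation}
\end{lem}

We look for the worst speeds after adding a steep but bounded penalty, and show that the worst density is then constant. The optimality conditions form a mean-field game system~\cite{LL}. We test it by an integrated form of the Evans--Krylov device of differentiating a Bellman equation twice~\cite{Evans82}. Pairing that computation with the adjoint equation is in the spirit of~\cite{Evans10,GS}.

\begin{proof}
We may assume that $\theta\le1/2$. We shall choose $p\ge4$ large, and then $b\in(0,1/(2p)]$ small, in terms of $k$ and $\theta$. Put
\[
\varepsilon:=b^2,\qquad\sigma:=e^{-1/\varepsilon},\qquad B:=\varepsilon/\sigma,
\]
and fix $\gamma\in\{\sigma,-1-\sigma\}$. Then $p\sigma\le1/4$ and $|\gamma(1+\gamma)|B\le2\varepsilon$. Constants $C_0$ depend only on $k$ and $\theta$. Constants $C$ may also depend on $p$. Neither depends on $b$.

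\medskip\noindent\emph{Step 1: the penalty.}
On $\R^k$ define the norm
\[
\|\xi\|:=(1-\theta)\sum_j\big(\xi_j^2+(\theta/2k)^2|\xi|^2\big)^{1/2}.
\]
It is smooth away from $0$, it dominates $(1-\theta)\sum_j|\xi_j|$, and it is at most $1-\theta/2$ on each coordinate vector. Let $\|\cdot\|_*$ be the dual norm, $\one:=(1,\dots,1)$ and $K:=\{c:\|c-\one\|_*\le1\}$. Then $[\theta,1]^k\subset K\subset[\theta/2,2]^k$. Define the convex functions
\[
G(c):=\varepsilon\big(e^{\|c-\one\|_*/\varepsilon}-1\big)\quad(c\in K),\qquad H(\xi):=\max_{c\in K}\,[c\cdot\xi-G(c)].
\]
We have $0\le G\le B-\varepsilon$. The maximiser is unique and equals
\[
DH(\xi)=\one+\min\{1,\varepsilon\log^+\|\xi\|\}\,D\|\cdot\|(\xi).
\]
Thus $DH=\one$ on $\{\|\xi\|\le1\}$. Also $DH$ is bounded, and its local Lipschitz constant at $\xi$ is at most $C_0/|\xi|$. Therefore, for $z,z'>0$,
\begin{equation}\label{eq:DH}
|DH(\xi)-DH(\xi')|\le C_0\frac{|\xi-\xi'|}{|\xi|},\qquad
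|DH(\zeta/z)-DH(\zeta/z')|\le C_0\varepsilon\Big|\log\frac z{z'}\Big|.
\end{equation}
For $\zeta\in\R^k$ and $z>0$ put
\[
J(\zeta,z):=zG(DH(\zeta/z))=\varepsilon\big(\min\{\|\zeta\|,z/\sigma\}-z\big)^+ .
\]
This function is Lipschitz and satisfies, with derivatives of $J$ taken a.e.,
\begin{equation}\label{eq:J}
J+|z\partial_zJ|\le C_0\varepsilon|\zeta|,\qquad|D_\zeta J|\le C_0\varepsilon,\qquad z\partial_z\big(zH(\zeta/z)\big)=-J.
\end{equation}

\medskip\noindent\emph{Step 2: the extremal problem.}
The stationary density $\rho_c$ is positive and depends smoothly on $c$. So
\[
\mathcal I(c):=\int\rho_c^{1+\gamma}\,(G(c)-B)\,dm
\]
has a minimiser in $K^E$. We shall prove that $\rho_c\equiv1$ at a minimiser. Then $\mathcal I\ge-B$ on $K^E$. Since $B-G\ge\varepsilon$, this gives $\int\rho_c^{1+\gamma}dm\le B/\varepsilon$ for every $c$, which is~\eqref{eq:key}.

From now on $c$ is a minimiser, $c_0:=1$, $\rho:=\rho_c$ and $z:=\rho^\gamma$. Put $v:=(1+\gamma)z(G(c)-B)$ and $\bar v:=\int\rho v\,dm$. Solve the Poisson equation $Q^cw=v-\bar v$, and let $\zeta:=(Q_1w,\dots,Q_kw)$.

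For $\tilde c\in K^E$ and $s\in(0,1)$, let $\rho'$ be the stationary density for the speeds $c+s(\tilde c-c)$. Then
\[
\int(\rho'-\rho)v\,dm=\int\rho'Q^cw\,dm=-s\int\rho'\,(\tilde c-c)\cdot\zeta\,dm .
\]
Using minimality and the convexity of $G$, and letting $s\downarrow0$, we get
\[
\int\rho\,\big[z(G(\tilde c)-G(c))-(\tilde c-c)\cdot\zeta\big]dm\ge0 .
\]
As $\tilde c$ is arbitrary, $c=DH(\zeta/z)$ at every point. In particular $zG(c)=J$ and $c\cdot\zeta=zH(\zeta/z)+J$.

Index $\R^{k+1}$ by $0,\dots,k$ and put $u:=(Q_0w+\bar v,\zeta)$. Since $u_0=v-c\cdot\zeta$, we have
\[
u=q+h\,e_0,\qquad q(\zeta,z):=(-zH(\zeta/z),\zeta),\qquad h(\zeta,z):=\gamma J-(1+\gamma)Bz .
\]
The matrices commute, so
\begin{equation}\label{eq:curl}
Q_ju_i=Q_iu_j\qquad\text{for }0\le i,j\le k.
\end{equation}

\medskip\noindent\emph{Step 3: test functions.}
On $\R^{k+1}$ let $N(q):=\frac12|q|-\sum_iq_i$ and $\Phi:=(N^+)^p$. The function $\Phi$ is $C^2$, convex and homogeneous of degree $p$, and its partial derivatives $\Phi_i$ are non-positive. Since $H(\xi)\ge\one\cdot\xi$, the vector $q=q(\zeta,z)$ lies in the half-space $\{\sum_iq_i\le0\}$. Hence
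\[
|q|/2\le N(q)\le C_0|q|,\qquad|\zeta|\le|q|\le C_0|\zeta|.
\]
Below, $\Phi$ and its derivatives are evaluated at $q(\zeta,z)$, with $z=\rho^\gamma$. Define
\[
\Theta(\zeta,\rho):=\rho^b\Phi+b\int_1^\rho s^{b-1+p\gamma}ds,\qquad\omega_{ji}:=\rho^b(c_j\Phi_i-c_i\Phi_j).
\]
Then $\partial\Theta/\partial\zeta_i=\omega_{0i}$ and, by~\eqref{eq:J},
\[
\varphi:=\partial_\rho\Theta=b\rho^{b-1}(\Psi+z^p),\qquad\text{where }\Psi:=\Phi+(\gamma/b)\Phi_0J .
\]
By~\eqref{eq:J} and $\varepsilon=b^2$, we have $|\Psi-\Phi|+|z\partial_z\Psi|\le Cb|q|^p$. So, for small $b$,
\[
|q|^p/C\le\Psi\le C|q|^p,
\]
and $\varphi$ is strictly decreasing in $\rho$ for fixed $\zeta$. Thus $\Theta$ is strictly concave in $\rho$. It is convex in $\zeta$, because $q_0$ is concave in $\zeta$ and $\Phi$ is convex with $\Phi_0\le0$.

For $0\le j\le k$ put
\[
T_j:=\int\Big(c_j\rho\,Q_j\varphi-\sum_{i=0}^k\omega_{ji}\,Q_ju_i\Big)dm .
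\]
Stationarity of $\rho$, antisymmetry of $\omega$ and~\eqref{eq:curl} give $\sum_jT_j=0$. It therefore suffices to prove that every $T_j$ is non-negative, and that $T_0>0$ unless $\rho$ is constant. For $x,y\in E$, superscripts denote values at these points, and $\delta F:=F^y-F^x$.

\medskip\noindent\emph{Step 4: the term $T_0$.}
Subtracting $\int Q_0(\rho\varphi)dm=0$, we find
\[
T_0=\sum_{x\ne y}m(x)Q_0(x,y)\big[-(D_\zeta\Theta)^x\cdot\delta\zeta-\varphi^y\,\delta\rho\big].
\]
By convexity in $\zeta$ and concavity in $\rho$, the bracket is at least
\[
[\Theta^x-\Theta(\zeta^y,\rho^x)]+[\Theta(\zeta^y,\rho^x)-\Theta^y]=-\delta\Theta,
\]
with strict inequality if $\delta\rho\ne0$. Now $\int Q_0\Theta\,dm=0$ and $Q_0$ is irreducible. So $T_0\ge0$, with equality only if $\rho$ is constant.

\medskip\noindent\emph{Step 5: reduction of $T_j$ to two inequalities.}
Fix $j\ge1$. By reversibility,
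\[
T_j=\frac12\sum_{x\ne y}m(x)Q_j(x,y)\,\mathcal E(x,y),\qquad\mathcal E:=\sum_i\delta\omega_{ji}\,\delta u_i-\delta(c_j\rho)\,\delta\varphi .
\]
We show that $\mathcal E\ge0$ for each pair. By symmetry assume that $|q^x|\le|q^y|$. If $q^y=0$, then $\zeta=0$ and $c=\one$ at both points, and $\mathcal E=-\delta\rho\,\delta\varphi\ge0$.

Otherwise put $t:=\log(\rho^y/\rho^x)$. As functions of $(\zeta,z)$, the quantities $q,J,h,u$ are homogeneous of degree $1$, while $c$ has degree $0$ and $\Phi,\Psi$ have degree $p$. Dividing $(\zeta,z)$ at both points by $|q^y|$ and leaving $\rho$ unchanged, we may assume that $|q^y|=1$. The only relation between $z$ and $\rho$ used below is $z^y=e^{\gamma t}z^x$, and this is preserved. Set
\[
r:=|q^x|\le1,\quad\Delta:=|\delta q|\in[1-r,2],\quad Z:=\max\{z^x,z^y\},\quad\ell:=r\big(e^{|t|/(2p)}-1\big).
\]
Then $r|t|\le2p\ell$ and $r|1-e^{-bt}|\le2pb\ell$. With $\psi_i:=c_j\Phi_i-c_i\Phi_j$ and $Y:=c_j^y-e^{-t}c_j^x$, we have $\mathcal E=(\rho^y)^b[M+b(P_1+P_2)]$, where
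\[
M:=(\psi^y-e^{-bt}\psi^x)\cdot\delta u,\quad
P_1:=\big(e^{(1-b)t}\Psi^x-\Psi^y\big)Y,\quad
P_2:=(z^y)^p(e^{\nu t}-1)Y,
\]
and $\nu:=1-b-p\gamma\in[1/2,2p+1]$. We claim that, for a suitable $p$ and all small $b$,
\begin{align}
M&\ge\Delta^2/C-Cb^2(\ell^2+Z^2t^2),\label{eq:A}\\
P_1+P_2&\ge(\ell^2+Z^2t^2)/C-C\Delta^2.\label{eq:B}
\end{align}
Together these give $\mathcal E\ge0$ for small $b$, and hence the lemma.

Both proofs use the intermediate speeds $\hat c:=DH(\zeta^x/z^y)$, with $\hat c_0:=1$. By~\eqref{eq:DH},
\begin{equation}\label{eq:chat}
|c^y-\hat c|\le C_0\Delta,\qquad|\hat c-c^x|\le C_0\varepsilon|t| .
\end{equation}
Moreover $c^y=\hat c$ unless $z^y\le C_0$, since $|\zeta^x|,|\zeta^y|\le1$ and $DH$ is constant near $0$. By~\eqref{eq:J} and $|\delta z|\le Z|\gamma t|$, we also have
\begin{equation}\label{eq:dh}
|\delta J|\le C_0\varepsilon(\Delta+r|t|),\qquad|\delta h|\le C\varepsilon(\Delta+\ell+Z|t|).
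\end{equation}

\medskip\noindent\emph{Step 6: proof of~\eqref{eq:A}.}
Put $\Sigma:=\delta(D\Phi)\cdot\delta q$. We first show that
\begin{equation}\label{eq:Sigma}
\Sigma\ge\Delta^2/C,\qquad\Delta\,|\delta\Phi|\le C_0\,p^{-1/2}\,\Sigma .
\end{equation}
Let $\bar N\in[1/2,C_0]$ and $s\bar N$ be the larger and the smaller of $N^x,N^y$. Let $\vartheta$ be the distance between the unit vectors in the directions of $q^x$ and $q^y$, with $\vartheta:=0$ if $q^x=0$. Put $\eta:=1-s^{p-1}$, so that $1-s\le\eta\le p(1-s)$. Direct calculation gives
\begin{align*}
\Sigma&=p\,\delta(N^{p-1})\,\delta N+\tfrac p4\,\vartheta^2\big[(N^y)^{p-1}|q^x|+(N^x)^{p-1}|q^y|\big]\\
&\ge p\bar N^p\big[(1-s)\eta+s\vartheta^2\big]/C_0 .
\end{align*}
On the half-space, $q/N(q)$ is a bounded Lipschitz function of $q/|q|$. Hence $\Delta\le C_0(1-s+s\vartheta)$, and the first inequality in~\eqref{eq:Sigma} follows. The second follows from $|\delta\Phi|\le2\bar N^p\eta$ and
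\[
s\vartheta\eta\le\sqrt p\,s\vartheta^2+\eta^2/\sqrt p\le\sqrt p\,\big[s\vartheta^2+(1-s)\eta\big].
\]

Let $\hat\psi_i:=\hat c_j\Phi_i^x-\hat c_i\Phi_j^x$. Then $(\psi^y-\hat\psi)\cdot\delta q=M_1+M_2$, where
\[
M_1:=\big(c_j^yD\Phi^y-\hat c_jD\Phi^x\big)\cdot\delta q,\qquad
M_2:=-\Phi_j^y\;c^y\cdot\delta q+\Phi_j^x\;\hat c\cdot\delta q,
\]
and the scalar products include the index $0$. We can write
\[
M_1=c_j^y\,(D\Phi^y\cdot\delta q-\delta\Phi)+\hat c_j\,(\delta\Phi-D\Phi^x\cdot\delta q)+(c_j^y-\hat c_j)\,\delta\Phi .
\]
The first two brackets are non-negative and add up to $\Sigma$. By~\eqref{eq:chat} and~\eqref{eq:Sigma}, $M_1\ge(\theta/2-C_0p^{-1/2})\Sigma$. We now fix $p$ so large that $M_1\ge\theta\Sigma/4\ge\Delta^2/C$.

For $M_2$, consider the convex function $F(q):=q_0+z^yH((q_1,\dots,q_k)/z^y)$. Its gradient is $c^y$ at $q^y$ and $\hat c$ at $q^x$, so
\[
c^y\cdot\delta q\ge F(q^y)-F(q^x)\ge\hat c\cdot\delta q .
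\]
Here $F(q^y)=0$, and $|F(q^x)|\le C_0\varepsilon r|t|$ by~\eqref{eq:J}. Since $\Phi_j\le0$, it follows that $M_2\ge-|\delta\Phi_j|\,|F(q^x)|\ge-C\varepsilon\Delta\ell$.

Finally, \eqref{eq:chat} and $|D\Phi^x|\le Cr$ give $|\psi^y-\hat\psi|\le C\Delta$ and $|\hat\psi-e^{-bt}\psi^x|\le Cb\ell$. Using $\delta u=\delta q+\delta h\,e_0$ and~\eqref{eq:dh}, we obtain
\[
M\ge\Delta^2/C-Cb\Delta\ell-Cb^2(\Delta+\ell)(\Delta+\ell+Z|t|).
\]
Young's inequality yields~\eqref{eq:A} for small $b$.

\medskip\noindent\emph{Step 7: proof of~\eqref{eq:B}.}
We use repeatedly that $r\ge1/2$ or $\Delta\ge1/2$. Since $\theta/2\le c_j\le2$ and $\Psi$ is comparable with $|q|^p$, there is $t_0\ge1$, independent of $b$, with the following properties.
\begin{itemize}
\item If $t>t_0$, then $\theta/4\le Y\le2$. If also $r\ge1/2$, then $e^{(1-b)t}\Psi^x\ge2\Psi^y$.
\item If $t<-t_0$, then $Y\le-\theta e^{|t|}/4$ and $e^{(1-b)t}\Psi^x\le\Psi^y/2$.
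\end{itemize}

For $t>t_0$ we get $P_1\ge r^pe^{t/2}/C-C\Delta^2$. Also $P_2\ge(z^y)^pe^{\nu t}/C\ge Z^pe^{t/2}/C$, because $(z^y)^pe^{\nu t}=(z^x)^pe^{(1-b)t}$. For $t<-t_0$ we get $P_1\ge e^{|t|}/C$. Also $P_2\ge(z^y)^pe^{|t|}/C\ge Z^pe^{|t|/2}/C$, because $z^x\le e^{\sigma|t|}z^y$. So for $|t|>t_0$,
\[
P_1+P_2+C\Delta^2\ge\big(1+(r+Z)^pe^{|t|/2}\big)/C\ge(r+Z)^2e^{|t|/p}/C,
\]
which implies~\eqref{eq:B}.

Now let $|t|\le t_0$. Write $Y=Y_0+(c_j^y-\hat c_j)$, where $Y_0:=c_j^x(1-e^{-t})+\hat c_j-c_j^x$. By~\eqref{eq:chat}, for small $b$ the number $Y_0$ has the sign of $t$ and $|t|/C\le|Y_0|\le C|t|$. By~\eqref{eq:J} and~\eqref{eq:dh},
\[
|\delta\Psi|\le|\delta\Phi|+\frac2b\big(J^y|\delta\Phi_0|+|\Phi_0^x|\,|\delta J|\big)\le C\Delta+Cb\,r^p|t| .
\]
The first factor of $P_1$ is $(e^{(1-b)t}-1)\Psi^x-\delta\Psi$. Hence, for small $b$,
\[
P_1\ge r^pt^2/C-C\Delta|t|-C\Delta^2 .
\]
Since $t^2\le C(r^pt^2+\Delta^2)$, this gives $P_1\ge t^2/C-C\Delta^2$. Similarly,
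\[
P_2\ge(z^y)^p\big(t^2/C-C|t|\,|c_j^y-\hat c_j|\big).
\]
The last term vanishes unless $z^y\le C_0$, and $Z\le Cz^y$. So $P_2\ge Z^pt^2/C-C\Delta^2$. As $\ell^2+Z^2t^2\le C(1+Z^p)t^2$, inequality~\eqref{eq:B} follows.
\end{proof}

\subsection{Consequences for the controlled generators}
We return to the setting of Section~\ref{sec:setting}. For a Borel map $c:S\to[\theta,1]^k$ write $L^c:=L_0+\sum_{j\ge1}c_jL_j$.

\begin{lem}\label{lem:adj}
For every such $c$ there is a probability density $\rho$ with respect to $m$ which satisfies~\eqref{eq:key} and
\begin{equation}\label{eq:adj}
\int\rho\,(\phi-L^c\phi)\,dm=\int\phi\,dm\qquad\text{for all }\phi\in\C_0 .
\end{equation}
\end{lem}

\begin{proof}
Identify functions on $S$ with their compositions with $\Xi$. It suffices to find $\rho$ on $\hat E$, since its conditional expectation given $\Xi$ then has the required properties, by Jensen's inequality. The densities on $\hat E$ satisfying~\eqref{eq:key} form a bounded, closed, convex, and hence weakly compact, subset of $L^{1+\sigma}(\hat m)$. So it is enough to satisfy~\eqref{eq:adj} for finitely many $\phi$, up to an arbitrarily small error.

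Take $s>0$ and finite partitions of the spaces $E_j$, discarding null cells. Let $\mathsf E$ be the conditional expectation given the product partition. On the functions measurable for this partition, the operators $Q_j:=s^{-1}\mathsf E(P^j_s-I)$ are rate matrices preserving $\hat m$, reversible for $j\ge1$. They act on different coordinates, so they commute. Adding $\phi\mapsto\int\phi\,d\hat m-\phi$ to $Q_0$ keeps these properties and makes it irreducible. Lemma~\ref{lem:key}, with speeds $\mathsf Ec_j$, gives a density satisfying~\eqref{eq:key} and
\[
\int\rho\,\Big(\mathsf E\phi-Q_0\mathsf E\phi-\sum_{j\ge1}(\mathsf Ec_j)\,Q_j\mathsf E\phi\Big)d\hat m=\int\phi\,d\hat m .
\]
The quotients in (C1) are bounded by $\|L_j\phi\|_\infty$, so they also converge in $L^{1+1/\sigma}$. By first taking $s$ small and then refining the partitions, we make the bracket arbitrarily close to $\phi-L^c\phi$ in $L^{1+1/\sigma}$. H\"older's inequality and~\eqref{eq:key} complete the proof.
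\end{proof}

In the next two lemmas $\beta>0$ depends only on $k,\theta,\kappa,\lambda$. The constants $C$ may also depend on $\|\alpha\|_\infty$ and $T$. For a Borel map $\pi:S\to A$ we take $c=c(\cdot,\pi(\cdot))$ and the corresponding $\rho$ from Lemma~\ref{lem:adj}. On $D$ we then have
\begin{equation}\label{eq:square}
|\cG^\pi v-L^cv|\le\kappa\sqrt{\Gamma v},\qquad L^c(v^2)\ge2vL^cv+\theta\,\Gamma v .
\end{equation}

\begin{lem}\label{lem:lower}
Let $w\in\C$ be non-negative, and let $\pi$ and $r\ge0$ be Borel with $\cL^\pi w\le-r$ on $D$. Then $\|r\wedge1\|_1\le C\|w\|_1^\beta$.
\end{lem}

\begin{proof}
We may assume that $\|w\|_1\le1$. Take any $\eta\in(0,1]$ with $\|w\|_1\le\eta^2$. Put
\[
v:=1-e^{-w/\eta},\qquad u:=v-v^2/4,\qquad\tilde r:=\eta^{-1}e^{-w/\eta}\,r .
\]
By~\eqref{eq:jensen}, $\cG^\pi v\le\eta^{-1}e^{-w/\eta}(\|\alpha\|_\infty w-r)\le C-\tilde r$. Since $0\le v\le1$, \eqref{eq:square} gives
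\[
L^cu\le C-\tilde r/2+\kappa\sqrt{\Gamma v}-\theta\,\Gamma v/4\le C-\tilde r/2 .
\]
In case (IH) let $\chi:=1$. In case (FH) let $\chi$ be a smooth $[0,1]$-valued function of time, vanishing near $0$ and $T$, with $|\chi'|\le C/\sqrt\eta$ and $m(\chi\ne1)\le\sqrt\eta$. By~\eqref{eq:adj}, $\int\rho\,L^c(\chi u)\,dm\ge-1$. Hence $\int\rho\chi\tilde r\,dm\le C/\sqrt\eta$.

Let $U:=\{w\le\eta,\ \chi=1\}$. Then $\int_U\rho r\,dm\le C\sqrt\eta$ and $m(S\setminus U)\le2\sqrt\eta$. With $s:=\sigma/(1+\sigma)$, H\"older's inequality gives
\[
\int_U(r\wedge1)\,dm\le\int_U(\rho r)^s\rho^{-s}dm\le\Big(\int_U\rho r\,dm\Big)^s\Big(\int\rho^{-\sigma}dm\Big)^{1-s}\le C\eta^{s/2}.
\]
This proves the lemma with $\beta=s/4$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $e\in\C$ satisfy $e\le K$ on $S$ and $e\le0$ on $S\setminus D$. Let $h:S\to[0,K]$ be Borel, with $\max_a\cL^ae\ge-h$ on $\{e>0\}$. Then $\|e^+\|_1\le C\|h\|_1^\beta$, where $C$ also depends on $K$.
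\end{lem}

\begin{proof}
Choose a Borel maximiser $\pi$, and $N\ge1$ with $2N\lambda\ge1+\kappa^2/\theta$. For $\eta>0$ define $F(s):=(s-\eta)^Ne^{-\eta/(s-\eta)}$ if $s>\eta$, and $F(s):=0$ otherwise. This function is smooth, convex and non-decreasing, and $sF'(s)\ge NF(s)$. Both $F$ and $F'$ are bounded on $(-\infty,K]$, uniformly in $\eta$.

Put $v:=F(e)$. By~\eqref{eq:jensen}, $\cG^\pi v\ge F'(e)(\lambda e-h)\ge N\lambda v-Ch$ on $D$. By~\eqref{eq:square},
\[
L^c(v^2)\ge2N\lambda v^2-Ch-2\kappa v\sqrt{\Gamma v}+\theta\,\Gamma v\ge v^2-Ch .
\]
In case (IH) apply~\eqref{eq:adj} to $v^2$. In case (FH), $v$ vanishes near $t=T$. There we apply~\eqref{eq:adj} to $\chi v^2$, where $\chi$ is a smooth non-decreasing $[0,1]$-valued function of time vanishing near $0$. The extra term $\chi'v^2$ is non-negative, and we let $\chi\uparrow1$ on $(0,T]$. In both cases
\[
\int v^2dm\le C\int\rho h\,dm\le C\|h\|_1^{\sigma/(1+\sigma)},
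\]
by~\eqref{eq:key} and $h\le K$. Letting $\eta\to0$ gives the same bound for $\int(e^+)^{2N}dm$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{ss:1}
From here on the exponent $\beta$ may decrease from line to line. By~\eqref{eq:incr} and Lemma~\ref{lem:lower},
\begin{equation}\label{eq:res}
\|r_n\wedge1\|_1\le C\|V_{n+1}-V_n\|_1^\beta\longrightarrow0 .
\end{equation}
Let $u$ be a subsolution and put $e:=u-V_n$. Choose $K\ge1$ bounding $|u|$ and all the $|\cL^au|$. An action maximising $\cL^au+f^a$ gives $\cL^ae\ge-r_n$. The action $\pi_n(x)$ gives $\cL^{\pi_n}e=\cL^{\pi_n}u+f^{\pi_n}\ge-K$. Therefore
\[
\max_a\cL^ae\ge-(r_n\wedge K)\quad\text{on $D$.}
\]
Lemma~\ref{lem:upper} and~\eqref{eq:res} yield $\|(u-V_n)^+\|_1\le C\|V_{n+1}-V_n\|_1^\beta$.

For some $i<n$ we have $\|V_{i+1}-V_i\|_1\le\|V\|_\infty/n$. Since $(u-V_n)^+\le(u-V_i)^+$, the bound $Cn^{-\beta}$ follows. In particular $u\le W$ a.e.

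By the Lindel\"of property, the supremum of a family of continuous functions on $S$ equals that of a countable subfamily. So the supremum of all subsolutions is at most $W$ a.e. It is at least $W$, because each $V_n$ is a subsolution.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:2}}\label{ss:2}
We show that, for $v\in C(S)$, $a\in A$ and $\nu>0$,
\begin{equation}\label{eq:closed}
v\le W\ \text{a.e.}\quad\Longrightarrow\quad R^a_\nu(\nu v+f^a)\le W\ \text{a.e.}
\end{equation}
Then every element of $\mathcal U$ is at most $W$ a.e., and the theorem follows from the Lindel\"of property.

Let $h:=\nu v+f^a$ and $\eta>0$. By (C4) there is $u\in\C$ with $|u-R^a_\nu h|\le\eta$ on $S$ and $|(\nu-\cL^a)u-h|\le\eta$ on $D$. Put $\eta':=\eta(1+1/\lambda)$ and $e:=u-\eta'-V_n$. Then $e\le0$ on $S\setminus D$. On $\{e>0\}$ we have $u>V_n$, and so
\[
\cL^ae\ge\nu(u-v)-r_n\ge-h_n,\qquad\text{where }h_n:=\nu(v-V_n)^++r_n .
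\]
As before, $e\le K$ and $\cL^{\pi_n}e\ge-K$, with $K$ independent of $n$. By~\eqref{eq:res} and dominated convergence, $\|h_n\wedge K\|_1\to0$. Lemma~\ref{lem:upper} now gives $u-\eta'\le W$ a.e. Letting $\eta\to0$ proves~\eqref{eq:closed}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:3}}\label{ss:3}
Put $\eta_l:=\|u_l-V\|_\infty$ and $s_l:=-\max_a[\cL^au_l+f^a]$. By (C5), $s_l\ge0$ and $s_l\to0$ a.e. For $e:=u_l-\eta_l-V_n$, the argument of Section~\ref{ss:1} gives
\[
\max_a\cL^ae\ge-\big((r_n+s_l)\wedge K\big)\quad\text{on $D$,}
\]
with $K$ independent of $l$ and $n$. Apply Lemma~\ref{lem:upper}, let $l\to\infty$ and use~\eqref{eq:res}. This gives $\|V-V_n\|_1\le C\|V_{n+1}-V_n\|_1^\beta$, and hence $\|V-V_n\|_1\le Cn^{-\beta}$ as in Section~\ref{ss:1}.

Next, $w:=u_l+\eta_l-V_n$ is non-negative and $\cL^{\pi_n}w\le\cL^{\pi_n}u_l+f^{\pi_n}\le0$. Apply Lemma~\ref{lem:lower} and let $l\to\infty$. Since $\Lambda$ is bounded, we obtain
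\[
\int\Lambda(x,\pi_n(x))\,m(dx)\le C\|V-V_n\|_1^\beta,
\]
which completes the proof of the estimate.

It follows that every subsequence has a further subsequence along which $\Lambda(x,\pi_n(x))\to0$ for a.e.\ $x$. For a.e.\ $x$ the function $\Lambda(x,\cdot)$ is continuous on the compact set $A$. So $\operatorname{dist}(\pi_n(x),A^*(x))\to0$ a.e.\ along that subsequence, and the whole sequence converges in measure.\hfill$\square$

\end{document}
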